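# A Nearly Quadratic Worst-Case Loss for Rigorous Lower Bounds from Pointwise Enclosures of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sharp a rigorous lower bound for the minimum of an uncertain convex function on an $n$-dimensional box can be, if it uses only convexity and interval enclosures of values and gradients at $N$ points. Jansson's bound is of this type, with $N=1$. Let the enclosures of the values have radius at most $\delta\leqslant n^{-2}$, and let $n^{11}\leqslant N\leqslant e^{n/40}$. We give a family of well-conditioned analytic functions for which every such bound is too low by $\Omega(\delta n^2/\ln^2N)$, however the points are chosen, and although the enclosures are the narrowest possible. Conversely, for every family there exist $N$ points which verify a bound with error $O(\delta n^2\ln^2 n/\ln^2N)$. The latter is an existence result, not an efficient algorithm. For polynomial $N$ in this range, the worst-case loss is therefore $n^2$ up to logarithmic factors, whereas randomized methods which may err are known to lose only a factor of order $n$. If the exact sets of tangent planes replace the intervals, the rigorous loss also falls to $n$, up to logarithmic factors.

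**Mathematics Subject Classifications.** 90C25, 65G30, 90C60, 52A27

**Key words:** Convex programming, Interval arithmetic, Overestimation, Rigorous error bounds, Uncertain data, Wrapping effect

## 1. Introduction

A branch and bound method can safely delete a subproblem only if the lower bound for its optimal value is certainly correct. For linear programs, such bounds were given by Neumaier and Shcherbina [11]. Jansson [7] treated nonlinear convex programs with uncertain parameters. His bound needs only convexity and interval enclosures of the values and gradients at one approximate solution. For exact data it is sharp at a Karush-Kuhn-Tucker point.

For uncertain data, the radius of the gradient enclosure is multiplied by the size of the box. The error may then be of order $\sqrt\delta$, although all function values are known to within $\delta$. The natural remedy is to compute enclosures at more points. With exact data, $n+1$ suitable subgradients certify the minimum of any convex function; see Basu et al. [3]. The accuracy certificates of Nemirovski, Onn and Rothblum [10] also combine several linearizations. They have been extended to inexact oracles which supply valid affine minorants [6], and recently to compressed gradients [5]. We want to know how much any such combination can extract from interval enclosures.

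The closest earlier results concern minimization from function values with errors of size $\delta$. Singer and Vondrák [14] showed that polynomially many evaluations may leave an error of almost $\sqrt n\,\delta$. Risteski and Li [12] raised this to $n\delta$, up to logarithmic factors. For randomized methods that order is optimal, since the simulated annealing method of Belloni et al. [4] reaches the expected error $O(n\delta)$ in polynomial time. We know of no stronger lower bound for deterministic or rigorous methods. The recent near-quadratic bound of Kerger [9] concerns a different quantity, the number of exact evaluations.

Our main result is that rigor costs almost another factor $n$. Let $\omega(n,N)$ be the worst-case error, in units of $\delta$, of the best rigorous bound from enclosures at $N$ optimally placed points. We prove, with absolute constants $c,C>0$, that

$$c\left(\frac{n}{\ln N}\right)^2\leqslant\omega(n,N)\leqslant C\left(\frac{n\ln n}{\ln N}\right)^2\qquad\text{for } n^{11}\leqslant N\leqslant e^{n/40}.\tag{1}$$

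The left inequality allows unlimited computation, and the points may be chosen with full knowledge of the problem. It also raises the lower bound for deterministic minimization with inexact values from $n\delta$ to $n^2\delta$, up to logarithmic factors. The right inequality needs no smoothness and uses only the enclosures of the values. It shows that the left one is nearly sharp, but it gives no efficient way to find the points or to evaluate the bound.

Two ideas are borrowed. Hiding a direction which is almost orthogonal to finitely many points is familiar from lower bounds for volume computation [1] and from [12, 14]. Here the direction is also hidden from all differences of the points, and we tilt every tangent plane along it. For the right inequality we use Barvinok's approximation of symmetric convex bodies by means of tensor powers [2].

Section 2 fixes the notation and the model. Sections 3 and 4 prove the two inequalities in (1). Section 5 traces one factor $n$ to the wrapping effect. Section 6 compares explicit bounds on our example, Section 7 treats constraints and infeasibility, and Section 8 contains conclusions.

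## 2. Notation

Intervals and interval vectors are printed in bold type, and rad denotes the radius. We write $\|\cdot\|$ for the Euclidean norm. A convex body is a compact convex set with nonempty interior. We assume $n\geqslant9$ and finite simple bounds, scaled such that the box is $X=[-1,1]^n$.

We consider a family of convex functions $f(\cdot\,;p):\mathbf R^n\to\mathbf R$, $p\in\mathbf p$, with gradients or subgradients $\nabla f(x;p)$. The quantity to be bounded from below is

$$f^*:=\inf_{p\in\mathbf p}\ \min_{x\in X}f(x;p).$$

As in [7, formula (18)], an evaluation at $x\in X$ yields an interval $\mathbf f(x)$ and an interval vector $\nabla\mathbf f(x)$ with

$$f(x;p)\in\mathbf f(x),\qquad\nabla f(x;p)\in\nabla\mathbf f(x)\qquad\text{for all }p\in\mathbf p.\tag{2}$$

A single function evaluated with rounding errors is a special case.

Let $S\subseteq X$ be finite. A convex function $g$ is *compatible* on $S$ if, for every $x\in S$, its value lies in $\mathbf f(x)$ and one of its subgradients lies in $\nabla\mathbf f(x)$. Define

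$$\beta(S):=\inf\Big\{\min_{x\in X}g(x):\ g\text{ is compatible on }S\Big\}\leqslant f^*.\tag{3}$$

We consider methods which see the problem only through (2). Such a method is *rigorous* if its output is a valid lower bound in every run, for all convex families and all valid enclosures. If a run evaluates the enclosures on $S$, its output is at most $\beta(S)$, because the same run could occur for any compatible $g$. Thus $\beta(S)$ is the best rigorous bound available from $S$. Further information, such as a modulus of strong convexity or enclosures over subboxes of $X$ or $\mathbf p$, lies outside this model.

Finally, let

$$\omega(n,N):=\sup\ \inf_{|S|\leqslant N}\frac{f^*-\beta(S)}{\delta},$$

where the supremum runs over all $\delta>0$, all families, and all enclosures with $\operatorname{rad}\mathbf f(x)\leqslant\delta$ on $X$.

## 3. Limits of Rigorous Lower Bounds

The following lemma constructs a convex function which resembles $\|x\|^2$ at given points but has a much smaller minimum.

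LEMMA 1. *Let $x^1,\dots,x^N\in\mathbf R^n$ and $a>0$, and suppose that $L:=4\ln(N+1)\leqslant n/9$. Then there are $s\in\{-1,1\}^n$ and a convex function $g$ with $4$-Lipschitz gradient such that for all $j$*

$$0\leqslant g(x^j)-\|x^j\|^2\leqslant a^2L/2,\tag{4}$$

$$\|\nabla g(x^j)-2x^j\|_\infty\leqslant3a\sqrt L,\qquad\|\nabla g(x^j)-2x^j\|\leqslant2a\sqrt n,\tag{5}$$

*and*

$$g(rs)\leqslant-arn/2\qquad\text{for } a\leqslant r\leqslant an/(9L).\tag{6}$$

*Proof.* Let $s$ be a uniformly random sign vector. For fixed $w$, Hoeffding's inequality shows that

$$|s^Tw|\leqslant\sqrt L\,\|w\|\tag{7}$$

fails with probability at most $2e^{-L/2}=2/(N+1)^2$. Hence we can fix $s$ such that (7) holds for all $N(N+1)/2$ vectors $x^i$ and $x^i-x^j$, $i<j$.

For weights $\mu_i\geqslant0$ with sum one, put $y_\mu:=\sum_i\mu_ix^i$, and define

$$g(x):=\|x\|^2+\max_\mu\Big\{\sum_i\mu_i\Big(as^T(x^i-x)-\tfrac12\|x^i-x\|^2\Big)-\tfrac12\|y_\mu-x\|^2\Big\}.\tag{8}$$

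Expanding the squares gives

$$g(x)=-as^Tx+\max_\mu\Big\{2y_\mu^Tx-\tfrac12\|y_\mu\|^2-\sum_i\mu_i\Big(\tfrac12\|x^i\|^2-as^Tx^i\Big)\Big\}.\tag{9}$$

The minimum of the last sum subject to $y_\mu=y$ is a polyhedral convex function of $y$. So the maximum in (9) is the conjugate of a closed $1$-strongly convex function, evaluated at $2x$. It follows that $g$ is convex with $4$-Lipschitz gradient, and that $\nabla g(x)=2y_\mu-as$ for any maximizing $\mu$.

Let $x=x^j$. By (7), each term $as^T(x^i-x)-\frac12\|x^i-x\|^2$ is at most $a^2L/2$. The choice $\mu_j=1$ gives the value zero inside the braces of (8). This proves (4), and it shows that a maximizing $\mu$ satisfies $\|y_\mu-x^j\|\leqslant a\sqrt L$. Since

$$\nabla g(x^j)-2x^j=2(y_\mu-x^j)-as$$

and $1\leqslant L\leqslant n/9$, we obtain (5).

Finally, (9) and (7) yield

$$g(rs)\leqslant-arn+\max_i\Big\{(2r+a)s^Tx^i-\tfrac12\|x^i\|^2\Big\}\leqslant-arn+\tfrac12(2r+a)^2L.$$

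For $r$ as in (6), the last term is at most $9r^2L/2\leqslant arn/2$. □

Now let $0<\delta\leqslant1$. With parameters $p=(p_0,p')\in[0,2\pi]\times[-1,1]^n$, consider the family

$$f(x;p):=\|x\|^2+\delta\cos\Big(p_0+\frac{b^Tx}{\sqrt\delta}\Big),\qquad b:=\frac{2p'}{1+\|p'\|^2}.\tag{10}$$

The vector $b$ ranges over the Euclidean unit ball. Hence all eigenvalues of all Hessians lie in $[1,3]$, and $f^*=-\delta$. For fixed $x$, the pairs $(f(x;p)-\|x\|^2,\ \nabla f(x;p)-2x)$ fill the ellipsoid

$$E:=\{(\alpha,\xi):\ \alpha^2/\delta^2+\|\xi\|^2/\delta\leqslant1\}.\tag{11}$$

The narrowest possible enclosures are therefore

$$\mathbf f(x)=\|x\|^2+[-\delta,\delta],\qquad\nabla\mathbf f(x)=2x+[-\sqrt\delta,\sqrt\delta]^n.\tag{12}$$

THEOREM 1. *Let $0<\delta\leqslant1$ and $L:=4\ln(N+1)\leqslant n/9$. For the family* (10) *with the enclosures* (12)*, every set $S\subseteq X$ of at most $N$ points satisfies*

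$$f^*-\beta(S)\geqslant\min\Big\{\frac{n^2\delta}{162L^2},\ \frac{n\sqrt\delta}{6\sqrt L}\Big\}.\tag{13}$$

*This remains true if only functions with $4$-Lipschitz gradient are admitted in* (3).

*Proof.* Apply Lemma 1 to the points of $S$ with $a:=\frac13\sqrt{\delta/L}$. By (4) and (5), the function $g-\delta$ is compatible on $S$. The number $r:=\min\{1,an/(9L)\}$ is at least $a$, and $rs\in X$. Hence (6) gives $\beta(S)\leqslant-\delta-arn/2$, which is (13). □

For $\delta\leqslant n^{-2}$ the first term in (13) is the smaller one. This proves the left inequality in (1). The same construction limits deterministic solvers, even if they do not attempt any verification.

COROLLARY 1. *Let $0<\delta\leqslant n^{-2}$ and $L:=4\ln(N+1)\leqslant n/9$. Suppose that a deterministic method evaluates an unknown convex function at $N-1$ adaptively chosen points of $X$ and returns $\tilde x\in X$. Values may have errors up to $\delta$, and partial derivatives up to $\sqrt\delta$. Then, for some convex function $\varphi$ with $4$-Lipschitz gradient and some admissible errors,*

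$$\varphi(\tilde x)-\min_X\varphi\geqslant\frac{n^2\delta}{162L^2}.$$

*Proof.* Answer each evaluation at $x$ with $\|x\|^2$ and $2x$. Let $S$ consist of the evaluation points and $\tilde x$, and take $\varphi:=g-\delta$ from the preceding proof. All answers are admissible for $\varphi$, and $\varphi(\tilde x)\geqslant-\delta$. □

## 4. Choice of the Evaluation Points

We turn to the right inequality in (1). A projective transformation changes the statement "$g>\gamma$ on $X$" into the statement that a certain convex set contains no ray. We shall verify the latter from finitely many points inside the set and finitely many points outside it.

In the remaining sections $k$ is an integer with

$$1\leqslant k\leqslant n/(4\ln n).\tag{14}$$

Let $K\subseteq\mathbf R^{n+1}$ be a convex body with $0$ in its interior, and let $\eta>0$ and $\tau\geqslant1$. For a boundary point $q$ of $K$, define the set of approximate normals

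$$A_q:=\{\nu:\ \nu^Tq=1,\ \ \nu^Ty\leqslant1+\eta\text{ for all }y\in K\}.$$

This set is compact and convex. A suitably scaled outer normal at $q$ satisfies $\nu^Tq=\max_{y\in K}\nu^Ty=1$. Hence Slater's condition holds, and $A_q$ has dimension $n$. Put

$$\psi_q(v):=\max_{\nu\in A_q}\nu^Tv-\tau\Big(\max_{\nu\in A_q}\nu^Tv-\min_{\nu\in A_q}\nu^Tv\Big).\tag{15}$$

The next lemma replaces $K$ by finitely many of its points. The first part of its proof is a simple form of Barvinok's argument [2].

LEMMA 2. *Let $\tau=2\sqrt{n/k}$. For every $q\in\partial K$ there is a set $Y_q\subseteq K$ of at most $2n^{2k}$ points with the following property. If*

$$\nu^Tq=1\quad\text{and}\quad\nu^Ty\leqslant1+\eta\ \text{ for all }y\in Y_q,\tag{16}$$

*then $\nu^Tv\geqslant\psi_q(v)$ for all $v$.*

*Proof.* Let $B$ be the polar of the symmetric body $A_q-A_q$ in the $n$-dimensional space $q^\perp$. The tensors $a^{\otimes k}$, $a\in B$, span a space of dimension

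$$D\leqslant\binom{n+k-1}{k}\leqslant\min\{n^k,(4n/k)^k\}.$$

We use John's theorem [8] in the following form. A compact set spanning a $D$-dimensional space contains at most $D(D+1)/2$ points on which every linear functional attains at least $D^{-1/2}$ times its maximal modulus on the set. Applied to these tensors, it gives points $a_l\in B$ with

$$\max_{a\in B}|a^T\xi|\leqslant D^{1/(2k)}\max_l|a_l^T\xi|\leqslant\tau\max_l|a_l^T\xi|\qquad\text{for all }\xi\in q^\perp.\tag{17}$$

For each $a=\pm a_l$, let $\nu_a$ maximize $a^T\nu$ over $A_q$. The Karush-Kuhn-Tucker conditions give

$$a=\alpha q+\lambda y,\qquad\lambda\geqslant0,\quad y\in K,\quad\lambda(\nu_a^Ty-1-\eta)=0.$$

Let $Y_q$ consist of these points $y$. There are at most $D(D+1)\leqslant2n^{2k}$ of them.

If $\nu$ satisfies (16), then $a^T\nu\leqslant\alpha+\lambda(1+\eta)=a^T\nu_a$. Thus $a_l^T\nu$ lies in the range of $a_l^T$ on $A_q$, an interval of length at most one. For any $\nu_0\in A_q$ we get $|a_l^T(\nu-\nu_0)|\leqslant1$, and (17) yields $\nu-\nu_0\in\tau(A_q-A_q)$. Choosing $\nu_0$ to maximize $\nu_0^Tv$ proves the claim. □

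The main step is to show that few boundary points serve all directions.

LEMMA 3. *Suppose that $K-K\subseteq3nK$, $1\leqslant\tau\leqslant n$, and $\eta=k/(1000\,n\tau^2)$. Then there is a set $Q\subseteq\partial K$ of at most $141n^{3k+3}$ points such that for every $v\ne0$ some $q\in Q$ satisfies $\psi_q(v)>0$.*

*Proof.* Put

$$\Delta:=\frac{k\ln n}{n}\in\Big[\frac1n,\frac14\Big],\qquad\varepsilon:=\frac1{6\tau},$$

and let $\|\cdot\|_K$ be the norm with unit ball $K-K$. We first fix $v$ with $\|v\|_K=1$, and call $q\in\partial K$ *good* if $\psi_q(v)\geqslant\Delta/3$.

Let $\Pi$ be the orthogonal projection of $K$ onto $v^\perp$. Then

$$K=\{w+sv:\ w\in\Pi,\ l(w)\leqslant s\leqslant u(w)\}$$

with $u$ concave and $l$ convex. The normalization of $v$ and the assumption on $K$ imply

$$0\leqslant u-l\leqslant1,\qquad l(0)\leqslant0,\qquad u(0)\geqslant1/(3n).\tag{18}$$

*Step 1: good points along one ray.* Fix a point $w$ on the relative boundary of $\Pi$. For $0\leqslant r<1$ put

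$$U(r):=u(rw),\qquad q(r):=rw+U(r)v,\qquad h(r):=U(r)-rU'(r),$$

where $U'$ is the right derivative. Thus $h(r)$ is the value at $0$ of the tangent to $U$ at $r$. By concavity, $h$ is nondecreasing and $h\geqslant u(0)$.

The difference between this tangent and the function $r'\mapsto l(r'w)$ is concave and nonnegative on $[0,1]$. By (18), it is at most $1$ at $r$ and at least $h(r)$ at $0$. Hence $(1-r)h(r)\leqslant1$, and so

$$1/(3n)\leqslant h(r)\leqslant1/\Delta\qquad\text{for }r\in I:=[1-2\Delta,1-\Delta].\tag{19}$$

In particular, $\ln h$ increases by at most $\ln(3n^2)\leqslant3\ln n$ on $I$.

Divide $I$ into $J:=\lceil36\tau\ln n\rceil\leqslant37\tau\ln n$ equal pieces. On at least half of them, $\ln h$ increases by at most $\varepsilon$. Let $[r_-,r_+]$ be such a piece, and let $r$ lie in its middle third. Then

$$|r_\pm-r|\geqslant\frac{\Delta}{3J}\geqslant\frac{k}{111\,n\tau}\geqslant\frac\eta\varepsilon.\tag{20}$$

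We claim that $q(r)$ is good. Direct substitution shows that

$$q(r_\pm)=\frac{r_\pm}{r}\,q(r)-\frac{r_\pm-r}{r}\,h_\pm v,\qquad h_\pm:=\frac{r_\pm U(r)-rU(r_\pm)}{r_\pm-r}.$$

Since $(U(s)/s)'=-h(s)/s^2$ almost everywhere, $h_\pm$ is a weighted mean of $h$ between $r$ and $r_\pm$. For $\nu\in A_{q(r)}$, the inequalities $\nu^Tq(r_\pm)\leqslant1+\eta$ become

$$\frac{r_\pm-r}{r}\,(1-h_\pm\nu^Tv)\leqslant\eta.$$

Together with (20), they give

$$\frac{1-\varepsilon}{h(r_+)}\leqslant\nu^Tv\leqslant\frac{1+\varepsilon}{h(r_-)}.$$

The ratio of the left bound to the right bound is at least $(1-\varepsilon)e^{-\varepsilon}/(1+\varepsilon)\geqslant1-3\varepsilon$. Therefore, by (15) and (19),

$$\psi_{q(r)}(v)\geqslant(1-3\varepsilon\tau)\max_{\nu\in A_{q(r)}}\nu^Tv\geqslant\tfrac12(1-\varepsilon)\Delta\geqslant\Delta/3.$$

This proves the claim. The middle thirds just considered have total length at least $\Delta/6$.

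*Step 2: the probability of a good point.* Let $W$ be the set of relative interior points $w$ of $\Pi$ for which $w+u(w)v$ is good. It is measurable, since the maximum and the minimum in (15) are semicontinuous in $q$. Step 1 and polar coordinates in $v^\perp$ yield

$$\frac{\operatorname{vol}W}{\operatorname{vol}\Pi}\geqslant\frac\Delta6\,n(1-2\Delta)^{n-1}\geqslant\frac{n\Delta}6e^{-3n\Delta}\geqslant\frac{\ln n}6\,n^{-3k}.$$

The map $(\lambda,w)\mapsto\lambda(w+u(w)v)$ from $(0,1)\times W$ to $K$ is injective and locally Lipschitz. Almost everywhere its Jacobian is

$$\lambda^n\|v\|\big(u(w)-\nabla u(w)^Tw\big)\geqslant\lambda^n\|v\|\,u(0).$$

Its image thus has volume at least $\|v\|\operatorname{vol}W/(3n(n+1))$. On the other hand, $\operatorname{vol}K\leqslant\|v\|\operatorname{vol}\Pi$ by (18).

Now draw a uniformly random point of $K$ and project it radially from $0$ onto $\partial K$. This distribution does not depend on $v$. The resulting point is good with probability at least

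$$\frac{\ln n}{18n(n+1)}\,n^{-3k}\geqslant\frac{\ln n}{20}\,n^{-3k-2}.\tag{21}$$

*Step 3: all directions.* For $\nu\in A_q$ we have $|\nu^Tv|\leqslant3n(1+\eta)\|v\|_K\leqslant6n\|v\|_K$. Hence $\psi_q$ has Lipschitz constant at most $6n(2\tau-1)\leqslant12n^2$ in this norm. The unit sphere of the norm has a net of mesh $1/(40n^3)$ with at most $(120n^3)^{n+1}\leqslant n^{7n}$ points.

Let $Q$ consist of $141n^{3k+3}$ independent random points as in Step 2. By (21), the probability that some vector of the net has no good point in $Q$ is at most $n^{7n}n^{-141n/20}<1$. Fix $Q$ for which this does not happen. Then every $v$ with $\|v\|_K=1$ has a point $q\in Q$ with

$$\psi_q(v)\geqslant\frac\Delta3-\frac{12n^2}{40n^3}>0.$$

Since $\psi_q$ is positively homogeneous, the lemma follows. □

THEOREM 2. *Let $k$ satisfy* (14)*, and put $t:=48000\,n^2/k^2$. Let $f_0$ be any member of a convex family, and let $\gamma<\min_Xf_0$. Then there is a set $S\subseteq X$ of at most $n^{5k+6}$ points, depending only on $f_0$, $\gamma$ and $k$, with the following property. If*

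$$t\operatorname{rad}\mathbf f(x)\leqslant f_0(x)-\gamma\qquad\text{for }x\in S,\tag{22}$$

*then every convex function $g$ with $g(x)\in\mathbf f(x)$ on $S$ satisfies $g>\gamma$ on $X$. In particular, $\beta(S)\geqslant\gamma$.*

*Proof.* For a convex function $\varphi$ on $X$, the perspective $(sx,s)\mapsto s\varphi(x)$ is sublinear on the cone

$$\mathcal C:=\{(sx,s):\ x\in X,\ s\geqslant0\}.$$

Since $F:=f_0-\gamma$ is positive and continuous on $X$, the set

$$K_0:=\{(sx,s)\in\mathcal C:\ sF(x)\leqslant1\}$$

is a convex body containing $0$. Let $c$ be its centroid, and put $K:=K_0-c/2$. A convex body in $\mathbf R^{n+1}$ satisfies $c-K_0\subseteq(n+1)(K_0-c)$; see [13, Section 2.3]. Moreover, $K_0/2\subseteq K_0$ implies $K_0-c\subseteq2K$. Hence

$$K-K\subseteq(n+2)(K_0-c)\subseteq2(n+2)K\subseteq3nK.$$

Apply Lemmas 2 and 3 with $\tau=2\sqrt{n/k}$ and $\eta=k/(1000\,n\tau^2)=12/t$. Let $Y$ be the union of the sets $Y_q$, $q\in Q$, and the vertices of a simplex in $K$ with $0$ in its interior. Let $Z:=(1+\eta)Q$. Define $S$ as the set of all $x\in X$ for which $(sx,s)-c/2\in Y\cup Z$ for some $s>0$. Then

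$$|S|\leqslant141n^{3k+3}(2n^{2k}+1)+n+2\leqslant n^{5k+6}.$$

Let $g$ be as in the theorem, and put $\varphi:=g-\gamma$ and $\rho:=\eta/6=2/t$. By (22), we have $|\varphi-F|\leqslant\rho F$ on $S$. Therefore the convex set

$$K':=\{(sx,s)\in\mathcal C:\ s\varphi(x)\leqslant1+\rho\}-c/2\tag{23}$$

contains $Y$.

Next we show that $K'$ contains no point $z=(1+\eta)q$ of $Z$. Otherwise $z+c/2=(sx,s)$ with

$$sF(x)\leqslant\frac{1+\rho}{1-\rho}\leqslant1+\frac\eta2,$$

so that $z+c/2=(1+\eta/2)w$ for some $w\in K_0$. Then

$$q+\frac c2=\frac{(1+\eta/2)w+(\eta/2)c}{1+\eta}$$

is an interior point of $K_0$, which contradicts $q\in\partial K$.

Suppose now that $\varphi(x')\leqslant0$ for some $x'\in X$, and put $v:=(x',1)$. By sublinearity, $K'+\lambda v\subseteq K'$ for all $\lambda\geqslant0$. Choose $q\in Q$ with $\psi_q(v)>0$. Since $(1+\eta)q\notin K'$, there is $\nu\ne0$ with

$$\nu^Ty\leqslant(1+\eta)\nu^Tq\qquad\text{for all }y\in K'.$$

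This forces $\nu^Tv\leqslant0$. As $0$ is an interior point of $K'$, we may scale $\nu$ such that $\nu^Tq=1$. Then (16) holds, and Lemma 2 gives $\nu^Tv\geqslant\psi_q(v)>0$, a contradiction. □

COROLLARY 2. *The inequalities* (1) *hold for $n^{11}\leqslant N\leqslant e^{n/40}$.*

*Proof.* In this range $4\ln(N+1)\leqslant n/9$, so Theorem 1 gives the left inequality. For the right one, take $k:=\lfloor\ln N/(11\ln n)\rfloor$. Then (14) holds and $n^{5k+6}\leqslant N$. If $\operatorname{rad}\mathbf f\leqslant\delta$ on $X$, then (22) holds with $\gamma:=\min_Xf_0-t\delta\geqslant f^*-t\delta$. Hence $\omega(n,N)\leqslant t$. □

Condition (22) also covers radii which vary with $x$. Suppose, for instance, that $f(x;p)$ is affine in $p$, that $\mathbf f(x)$ is its exact range, and that $f_0$ belongs to the midpoint of $\mathbf p$. Enlarge $\mathbf p$ by the factor $t$ about its midpoint. Then every $\gamma$ below the optimal value of the enlarged family satisfies (22).

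## 5. The Wrapping Effect

The box in (12) is much larger than the ellipsoid (11). To measure the effect of this wrapping, suppose that an evaluation returns the exact set of pairs $(f(x;p),\nabla f(x;p))$, $p\in\mathbf p$. Define $\beta^\circ(S)$ as in (3), but require at each $x\in S$ that the value and a subgradient of $g$ form one of these pairs. The parameter may depend on $x$.

THEOREM 3.

(i) *Let $k$ satisfy* (14)*, and suppose that $\operatorname{rad}\mathbf f\leqslant\delta$ on $X$, where $\delta>0$. Then some $S\subseteq X$ with at most $141n^{3k+3}$ points satisfies $f^*-\beta^\circ(S)\leqslant12000\,n\delta/k$.*

(ii) *Let $0<\delta\leqslant1/n$ and $L:=4\ln(N+1)\leqslant n/9$. For the family* (10)*, every $S\subseteq X$ with at most $N$ points satisfies $f^*-\beta^\circ(S)\geqslant n\delta/(144L)-\delta$.*

*Proof.* (i) Take a member $f_0$, and put

$$\tau:=1,\qquad\eta:=\frac{k}{1000n},\qquad\rho:=\frac\eta6,\qquad\gamma:=\min_Xf_0-\frac{2\delta}\rho.$$

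Define $F$, $K$ and $Z$ as in the proof of Theorem 2, with $Q$ from Lemma 3, and form $S$ from $Z$ alone. Now $\psi_q(v)=\min_{\nu\in A_q}\nu^Tv$.

Suppose that a function $g$ admitted in the definition of $\beta^\circ(S)$ has $g(x')\leqslant\gamma$ for some $x'\in X$. Put $v:=(x',1)$, choose $q\in Q$ with $\psi_q(v)>0$, and let $z:=(1+\eta)q$. Note that $z+c/2\ne0$, because $z\notin K$.

If $z+c/2\notin\mathcal C$, put $\varphi:=0$. Otherwise $z+c/2=(sx,s)$ with $x\in S$. In this case let $\varphi+\gamma$ be an affine function which supports both $g$ and a member of the family at $x$. Every member differs from $f_0$ by at most $2\delta\leqslant\rho F$ on $X$. Hence $\varphi\leqslant(1+\rho)F$ on all of $X$, and $\varphi(x)\geqslant(1-\rho)F(x)$.

In both cases $\varphi(x')\leqslant0$, and the set (23) contains all of $K$. As before, it does not contain $z$. Separation now yields $\nu\in A_q$ with $\nu^Tv\leqslant0$, contradicting $\psi_q(v)>0$. Thus $\beta^\circ(S)\geqslant\gamma\geqslant f^*-12000\,n\delta/k$.

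(ii) Apply Lemma 1 with $a^2:=\delta/(8n)$. By (4) and (5), the pairs $(g(x)-\|x\|^2,\nabla g(x)-2x)$, $x\in S$, lie in $E$. With $r:=an/(9L)\leqslant1$, inequality (6) gives $\beta^\circ(S)\leqslant-n\delta/(144L)$. □

Up to logarithms, one factor $n$ in (1) is thus caused by using few linearization points. The other is caused by enclosing the tangent planes in boxes.

## 6. Example

We compare explicit bounds for the family (10). At the minimizer $\tilde x=0$ of $\|x\|^2$, the defect in [7, Theorem 1] is $\mathbf d=[-\sqrt\delta,\sqrt\delta]^n$. The bound of that theorem is

$$\underline f^*=f^*-2n\sqrt\delta.\tag{24}$$

Fewer than $n$ points cannot remove the square root. Let $|S|=N<n$, let $P$ be the orthogonal projection onto the span of $S$, and let $s$ be a vertex of the polytope $X\cap S^\perp$. At least $n-N$ components of $s$ equal $\pm1$. The convex quadratic function

$$g(x):=\|Px\|^2-\sqrt\delta\,s^Tx-\delta$$

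is compatible on $S$, and evaluating it at $s$ gives

$$f^*-\beta(S)\geqslant(n-N)\sqrt\delta.$$

Hence $n/2$ points reduce the error in (24) by a factor of at most four.

With $2n$ points the error becomes linear in $\delta$. Suppose that $R:=n\sqrt\delta/2\leqslant1$, and take the points $\pm Re_j$, where $e_j$ are the unit vectors. For $x\in X$, choose among them a point $y$ with $y^Tx=R\|x\|_\infty$. Every compatible $g$ satisfies

$$\begin{aligned}g(x)&\geqslant R^2-\delta+2y^T(x-y)-\sqrt\delta\,\|x-y\|_1\\&\geqslant-\delta-R^2+2R\|x\|_\infty-\sqrt\delta\,(n\|x\|_\infty+R)\\&=f^*-(n^2+2n)\delta/4.\end{aligned}$$

By Theorem 1, passing from these $2n$ points to $N$ points reduces this error by a factor of at most $O(\ln^2N)$, as long as $L\leqslant n/9$.

For wider uncertainties, namely $27L^{3/2}/n\leqslant\sqrt\delta\leqslant1$, the second term in (13) applies. Then $N$ points reduce the error of the one-point bound (24) by a factor of at most $24\sqrt{\ln(N+1)}$.

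## 7. Constraints and Infeasibility

Theorem 2 extends to families of convex programs

$$\min f(x;p)\quad\text{s.t.}\quad G_i(x;p)\leqslant0\ \ (i=1,\dots,m),\quad x\in X.\tag{25}$$

Uncertain linear equations are written as pairs of inequalities. No constraint qualification is needed.

COROLLARY 3. *Let the values of $f,G_1,\dots,G_m$ be enclosed on $X$ with radii at most $\delta_0,\delta_1,\dots,\delta_m>0$. Let $k$ and $t$ be as in Theorem* 2*, let $p^0\in\mathbf p$, and let*

$$\gamma<\inf\{f(x;p^0):\ x\in X,\ G_i(x;p^0)\leqslant t\delta_i\text{ for all }i\}-t\delta_0.$$

*Then there are at most $n^{5k+6}$ points such that every convex program of the form* (25)*, whose function values lie in the enclosures at these points, has optimal value greater than $\gamma$.*

*Proof.* The functions

$$\Phi(x;p):=\max\Big\{\frac{f(x;p)-\gamma}{\delta_0},\ \frac{G_1(x;p)}{\delta_1},\dots,\frac{G_m(x;p)}{\delta_m}\Big\}$$

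are convex. Taking the maxima of the lower and of the upper endpoints gives enclosures of $\Phi$ with radius at most one. By assumption, $\Phi(x;p^0)>t$ on $X$. So Theorem 2 applies to $\Phi$ with the level $0$. For every program consistent with the enclosures, the corresponding maximum is therefore positive on $X$. Each feasible point of such a program thus has objective value greater than $\gamma$. □

Omitting the objective from $\Phi$ gives an infeasibility certificate. If the relaxed system $G_i(x;p^0)\leqslant t\delta_i$ has no solution in $X$, then enclosures at $n^{5k+6}$ suitable points verify that all problems (25) are infeasible.

## 8. Conclusions

We have determined, up to a factor $O(\ln^2n)$, the worst-case error of rigorous lower bounds which use only convexity and enclosures at $N$ points, for $n^{11}\leqslant N\leqslant e^{n/40}$. For polynomial $N$ and up to logarithmic factors, (i) an error of order $n^2\delta$ cannot be avoided, (ii) this order is attained by suitable points for every convex family, and (iii) exact sets of tangent planes reduce it to $n\delta$.

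The constants have not been optimized, and the logarithmic gap in (1) remains. We also leave open whether a bound with error $O(n^2\delta)$ can always be found and checked in polynomial time.
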